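# Unbounded Speed-up from Recombination

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) added recombination to Valiant's model of evolution, obtained algorithms exponentially faster than the known asexual ones, and asked for a lower bound separating the two models. We show that the speed-up is not bounded by any function. For every constant $c$ and arbitrarily slowly growing $h(n)$, we construct a concept class and a distribution for which an initialized population with recombination reaches performance $1-1/n$ in $h+1$ generations, while asexual evolution with polynomial resources needs more than $n^c$ generations. The lower bound holds in Valiant's model. It also holds for diverse populations under *local selection*, where survival depends on an individual's own fitness estimates and a short public signal, and it persists when $h-\omega(1)$ sexual generations are allowed. Conversely, under local selection any $d$ sexual generations can be removed by raising the resource bound to a power $O(d)$ and spending $2^{d+1}$ further generations. Our lower bound shows that this exponent is optimal up to a constant factor.**

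***Keywords*—evolvability; recombination; lower bounds; pebbling**

## I. Introduction

How much time can sex save? The classical answer goes back to Fisher [1] and Muller [2]. An asexual lineage acquires useful mutations one after another, whereas a sexual population can acquire them separately and then pool them. An individual has up to $2^g$ ancestors $g$ generations back, so this reasoning suggests that $g$ sexual generations are worth about $2^g$ asexual ones.

Valiant's model of evolvability [3] makes such comparisons precise. It treats evolution as learning, with mutations proposed by an arbitrary efficient algorithm and selected according to their estimated agreement with an ideal function. Kanade [4] extended the model to populations with recombination. He showed that $T$ steps of a parallel correlational statistical query algorithm can be simulated in $O(T\log^2(n/\epsilon))$ generations. For conjunctions and halfspaces under suitable distributions, this is exponentially fewer than the known asexual algorithms use. He closed by asking for a lower bound that separates the two models.

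We determine how large the separation can be, and it is far larger than exponential. Our lower bound applies to *local algorithms*, defined in Section II. These may keep a diverse population and use arbitrary mutation operators. The survival of an individual depends on its own performance estimates and on a public signal, such as a cutoff that keeps the population size constant. They include Valiant's model and the one-parent version of Kanade's. The *sexual depth* of an algorithm is the largest number of two-parent births on a line of descent.

**Theorem 1.** *Fix a constant $c\ge1$ and a polynomial-time computable integer function $h=h(n)\to\infty$ with $h\le\sqrt{\log n}$. There are a concept class $C$ and a distribution $D$ with the following properties.*

1) *$C$ is evolvable with recombination under $D$, from an initialized population and with polynomial resources. This takes $h+1$ generations if $\epsilon\ge1/n$, and $O(\log(1/\epsilon))$ generations otherwise.*
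2) *Consider any local algorithm with resources polynomial in $n$ and sexual depth $h-\omega(1)$, for instance any asexual one. For some target in $C$ and some valid performance oracle, it reaches performance $2/n$ within $n^c$ generations with probability $o(1)$.*

For example, $\log^* n+1$ generations with recombination can achieve what $n^{100}$ generations without it cannot. The theorem is tight in three respects.

1) The function $h$ cannot be constant. A constant number of sexual generations can be replaced by one generation that selects the best of polynomially many mutants (Theorem 4).
2) The bound $n^c$ cannot be superpolynomial, since recombination does not enlarge the set of polynomially evolvable classes [4], [5].
3) For our class, removing $d$ sexual generations while staying within $n^c$ generations requires resources $n^{\Omega(d)}$ (Theorem 2). For every class, resources $n^{O(d)}$ and $2^{d+1}$ further generations suffice under local selection (Theorem 4).

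*Related Work:* Feldman [5], [6] characterized evolvability by correlational statistical queries and showed that it is robust to changes in the selection rule. Snir and Yohay [7] obtained speed-ups in a different extension of the model, with horizontal gene transfer. Exponential separations can be obtained by a simple count, which we do not claim as new: a lineage with $B$ mutants per generation has at most $B^g$ histories. Such a count cannot give Theorem 1, because the successful genome in our construction has only $2^h\cdot O(\log n)$ bits.

Watson [8] developed the idea that recombination assembles hierarchical modules held in different individuals; see also Watson, Weinreich and Wakeley [9]. Our class uses this idea, and our algorithm merges lists along a tree as in Wagner's algorithm [10]. Jansen and Wegener [11] proved that crossover can be essential for evolutionary algorithms. In [8], [9], [11] the asexual competitor uses a fixed operator such as random bit flips, whereas ours may be designed for the class. Brandenberger, Doron-Arad and Mossel [12] recently proved that diversity and recombination can be necessary in a query model where the available operators are part of the problem. To our knowledge, no super-exponential separation was known in the evolvability framework.

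Our proof borrows three tools. They are the Fourier argument for statistical query lower bounds of Blum et al. [13], the pebbling argument for binary trees of Paterson and Hewitt [14], and the method of handling advice by a union bound over many simultaneous instances (see [15]).

*Our Contributions:* We identify a source of speed-up beyond the pooling of mutations. A sexual population can maintain many candidates for each part of a genome and test all pairs of them in one generation. An asexual population can also maintain many candidates, but a lineage cannot use those held by other lineages. We show that it must then hold many pieces that happen to fit together, before any test has shown that they do. A population of polynomial size is too small to supply such a coincidence.

Section II defines the models. Section III constructs the class and evolves it with recombination. Section IV proves the lower bounds, Section V gives the matching simulations, and Section VI discusses what remains open.

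## II. Evolution Model

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A representation is a possibly randomized boolean function on the instance space $X$, identified with its expectation. For a target $f$ and a function $\phi:X\to[-1,1]$, let
$$\mathrm{Perf}(\phi)=\mathbb E_{x\sim D}[f(x)\phi(x)].$$
An *oracle of accuracy $\tau$* is any function that assigns to each $\phi$ an estimate within $\tau$ of $\mathrm{Perf}(\phi)$. An algorithm must succeed with every such oracle.

### A. Recombination

We recall the model of [4]. A population is a multi-set of $M$ representations. A randomized *recombinator* maps two representations to a possibly empty multi-set $\mathrm{Desc}(r_1,r_2,\epsilon)$. A descendant is *feasible* if its estimate is at least the smaller of its parents' estimates minus a tolerance.

In a *trial*, two parents are drawn uniformly with replacement. If they have a feasible descendant, the trial succeeds and returns a uniformly random one. The population $P_t$ consists of the results of the first $M$ successful trials on $P_{t-1}$. The algorithm succeeds within $g$ generations if one of $P_0,\dots,P_g$ has a member of performance at least $1-\epsilon$. Evolvability requires this with probability at least $1-\epsilon$. As in [4], the algorithm may choose $P_0$.

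We call the algorithm *$p$-bounded*, where $p\ge2$, if $M$, $1/\tau$, the running time of the recombinator and the number of trials per generation are all at most $p$. A run that needs more trials stops. This makes explicit the requirement in [4] that a generation take polynomial time. In the *one-parent version* of the model, each trial draws $r_1$ and sets $r_2=r_1$.

### B. Local Selection

The next definition lets us compare sexual and asexual populations, and mixtures of the two. It places no limit on computation.

**Definition 1** (Local Algorithm)**.** *A $B$-bounded local algorithm first draws a random tape, independently of the target. The tape fixes the following objects and rules.*

1) *There is one* founder*, in generation $0$. Each individual of generation $t$ has at most $B$ potential* clonal *children in generation $t+1$. Each ordered pair of individuals of generation $t$ has at most $B$ potential* sexual *children.*
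2) *Each individual $\alpha$ has a representation $r_\alpha$ and a list of at most $B$* tests*. These are functions $X\to[-1,1]$, and $r_\alpha$ is one of them.*
3) *The founder is born and survives. Any other individual is* born *if all its parents survived. An oracle of accuracy $1/B$ estimates the tests of every individual that is born.*
4) *After the births of generation $t$, a* signal *$\theta_t\in[B]$ is chosen as an arbitrary function of all estimates so far. Whether $\alpha$* survives *is a function of $\alpha$, of $\theta_t$, and of the estimates of the tests of $\alpha$.*
5) *The run stops if the number of survivors in a generation exceeds a fixed cap, which is at most $B$.*

The algorithm has *sexual depth* at most $s$ if every line of descent contains at most $s$ sexual births. It is *asexual* if $s=0$, and *single-lineage* if in addition the cap is 1.

Valiant's model is single-lineage. The tests of a mutant are its parent and all the mutants of that parent, so any rule for choosing one mutant is allowed. Truncation selection on a score of polynomial range is local, with the cutoff as the signal. Kanade's model is local too, as we now show.

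**Lemma 1.** *Let $\mathcal A$ be a $p$-bounded algorithm with recombination, run for $g\le p$ generations. There is a $p^{O(1)}$-bounded local algorithm whose survivors in generations $1,\dots,g+1$ are distributed as $P_0,\dots,P_g$, up to total variation distance $1/p$. For the one-parent version, the local algorithm is asexual.*

*Proof:* Let $K=2p^4$ and $J=16pK^2$. The children of the founder are the members of $P_0$, with distinct *names* in $[K]$, and they all survive. For each later step the tape has $J$ *slots*. A slot holds two parent names and a child name, independent and uniform in $[K]$, together with the coins for one trial.

A pair of individuals has one child for each slot bearing their names and each member of the multi-set $\mathrm{Desc}$ computed with that slot's coins. The child takes the slot's child name. Its tests are its parents and the members of this multi-set.

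Call a slot *active* if both its parent names belong to current survivors. The signal is the index of the active slot at which the $M$th success occurs. A child survives if its trial selects it and its slot index is at most the signal. If the first $p$ active slots give fewer than $M$ successes, a special signal makes nobody survive.

As long as the survivors have distinct names, the active slots perform independent trials with uniform parents. The step is therefore that of $\mathcal A$, unless two new survivors share a name or fewer than $p$ slots are active. The first event has probability at most $p^2/K$. The number of active slots is binomial with mean at least $16p$, so the second has probability at most $e^{-2p}$. Over $p$ steps these sum to at most $1/p$.

For the one-parent version, give each slot a single parent name. ■

The proof does not use the form of the feasibility rule. It therefore also covers Wright–Fisher selection, in which a mutant is accepted with a probability depending on its estimate, provided that polynomially many trials fill a generation.

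*Remark 1:* Estimates computed from fresh independent samples, as in [3], are covered as well. The empirical performance on $m$ examples is a rescaled binomial variable determined by $\mathrm{Perf}(r)$. Given an estimate of accuracy $1/B$, the tape can simulate it within total variation distance $m/B$. A large enough polynomial $B$ makes the total error $o(1)$.

## III. The Concept Class

### A. Panels and Fragments

Let $N$ be a power of 16 and $h\ge1$ an integer, with
$$n\le N\le \mathrm{poly}(n),\qquad (h+1)^2\le\tfrac18\log N. \tag{1}$$
There are $L=2^h$ *loci*, each with $N$ *alleles*. The *dyadic intervals* are $[L]$, its two halves, their halves, and so on. Any two are nested or disjoint. The two halves of an interval are *siblings*, and the $2L-2$ intervals other than $[L]$ are *proper*.

A *panel* $W$ is a set of $N$ strings in $[N]^L$, called *rows*, in which every allele occurs exactly once at every locus. A *fragment* is a pair $(v,u)$, where $v$ is a dyadic interval and $u\in[N]^v$. It is *genuine* if $u=w|_v$ for some row $w$. For each $v$ and each allele $a$, exactly one genuine fragment on $v$ begins with $a$.

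Identify $[N]$ with $\{0,1\}^{\log N}$. For $u\in[N]^v$ and $x\in[N]^L$, define the parity
$$\chi_u(x)=(-1)^{\sum_{\ell\in v}\langle u_\ell,x_\ell\rangle}.$$
For fixed $v$, these functions are orthonormal under the uniform distribution.

An instance is a triple $(v,a,x)$, with $v$ dyadic, $a\in[N]$ and $x\in[N]^L$. By (1), it has at most $n$ bits for large $n$. Let $\gamma=1/n$. Under $D$, the interval $v$ is $[L]$ with probability $1-\gamma$, and is otherwise a uniform proper interval. The coordinates $a$ and $x$ are uniform and independent.

**Definition 2.** *The class $C(N,h)$ contains a concept $f$ for each panel $W$ and each row $w^*\in W$, called the* key*. It is given by $f([L],a,x)=\chi_{w^*}(x)$ and, for proper $v$, by $f(v,a,x)=\chi_u(x)$, where $(v,u)$ is the genuine fragment on $v$ that begins with $a$.*

Thus the target is almost everywhere the parity of the key. The rest of the domain gives hints about all the rows, and these hints do not depend on which row is the key.

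Let $\lambda=\gamma/((2L-2)N)$. Let $r_{v,u}$ be the representation that outputs $\chi_u(x)$ on instances with first coordinate $v$, and a fair coin elsewhere. By orthonormality, for proper $v$,
$$\mathrm{Perf}(r_{v,u})=\lambda\cdot\mathbf 1[(v,u)\text{ is genuine}],\qquad \mathrm{Perf}(r_{[L],u})=(1-\gamma)\cdot\mathbf 1[u=w^*]. \tag{2}$$

### B. Evolving the Class with Recombination

**Proposition 1.** *$C(N,h)$ is evolvable with recombination from an initialized population, with polynomial resources and a fixed tolerance. It takes $h+1$ generations if $\epsilon\ge1/n$, and $h+\log N+2$ generations otherwise.*

*Proof:* Use tolerance $\lambda/2$, accuracy $\lambda/8$ and population size $M=(LN)^4\lceil1/\epsilon\rceil$. If both parents have performance $\lambda$, the feasibility threshold lies in $[3\lambda/8,5\lambda/8]$. A descendant of performance at least $\lambda$ is then feasible, and one of performance 0 is not.

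Every member of $P_0$ is the fair coin. Its descendants are the $LN$ representations of one-locus fragments, all of which are genuine and feasible. From then on, recombination is concatenation. If $v$ is the left sibling of $v'$, the only descendant of $r_{v,u}$ and $r_{v',u'}$ is $r_{v\cup v',uu'}$. Other pairs have no descendants.

By (2), for $1\le t\le h$ the population $P_t$ contains only genuine fragments of length $2^{t-1}$. We check below that it contains all of them. Then $P_{h+1}$ consists entirely of $r_{[L],w^*}$, whose performance is $1-1/n$.

If $\epsilon<1/n$, we continue differently from $P_h$. Index its $2N$ types by their side and first allele. In the next $\log(2N)$ generations, a type is the list of those genuine halves whose indices lie in a dyadic interval of $[2N]$. It behaves like its first entry, and so has performance $\lambda$. A left and a right sibling list produce their concatenation.

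The final list determines $f$ on all proper intervals. When mated with itself it has $N^2$ descendants, one for each choice of a left and a right half for the key. All have performance at least $\gamma$, so all are feasible, and one of them equals $f$. The next generation misses that one with probability at most $e^{-M/N^2}$.

It remains to show that no type is lost in the merging generations. There are at most $\log(2LN)$ of these, each with at most $LN$ types. Let $\rho_t$ be the ratio of the largest to the smallest type frequency in $P_t$, and let $\eta=1/(8LN)$. The types of $P_1$ are sampled with equal probabilities. Each later type arises from exactly one ordered pair of types, as its only descendant. Hence the sampling probabilities for $P_{t+1}$ have ratio at most $\rho_t^2$.

If $\rho_t\le2$, each of these probabilities is at least $1/(4LN)$. By the Chernoff bound, each count is within a factor $e^{\eta/2}$ of its mean, except with probability $2e^{-\Omega(LN/\epsilon)}$. When this holds for all types and generations,
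$$\ln\rho_{t+1}\le2\ln\rho_t+\eta,\qquad\text{so}\qquad\ln\rho_t\le(2^t-1)\eta\le\tfrac14 .$$
Each trial then succeeds with probability at least $(2LN)^{-2}$, so polynomially many trials suffice with high probability. For large $n$, the total failure probability is below $\epsilon$. ■

## IV. Lower Bounds

In this section, a *random target* is given by a uniform panel and a uniform key in it. We assume (1), and we set $B=N^\beta$ for an integer $\beta\ge1$. Both theorems refer to the oracle of accuracy $1/B$ defined in Section IV-A.

**Theorem 2.** *Suppose $s+30\beta\le h$. For a random target in $C(N,h)$, a $B$-bounded local algorithm of sexual depth at most $s$ produces an individual of performance at least $2/n$ within $N^{1/5}$ generations with probability at most $5N^{-1/8}$.*

For Valiant's model we can allow much larger resources, and we get a better bound.

**Theorem 3.** *Suppose $20\beta\le2^h$ and $1\le G<N/2$. For a random target in $C(N,h)$, a $B$-bounded single-lineage algorithm produces an individual of performance at least $2/n$ within $G$ generations with probability at most $(G+1)/N$.*

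The proof of Theorem 2 has four steps.

1) Each test amounts to asking whether certain fragments are genuine. To have a good chance of finding the key, the population must find many rows.
2) Any one pedigree encounters only a few long genuine fragments.
3) Whenever a row is found, some ancestor held many pieces of it that had never been tested together.
4) We reconnect the pieces of some rows at random. This does not affect the birth of those ancestors, so they are unlikely to have held matching pieces.

We prove the bounds for each fixed tape. All potential individuals and their tests are then fixed, and only the target is random.

### A. From Tests to Probes

For a test $\phi$ and a fragment $(v,u)$, let
$$\hat\phi(v,u)=\mathbb E[\phi(v,a,x)\chi_u(x)].$$
Here $x$ is uniform, and $a$ is the first allele of $u$ if $v$ is proper and is uniform if $v=[L]$. Then
$$\mathrm{Perf}(\phi)=\lambda\sum_{\substack{(v,u)\text{ genuine}\\ v\text{ proper}}}\hat\phi(v,u)+(1-\gamma)\hat\phi([L],w^*). \tag{3}$$

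Call $(v,u)$ *heavy* for $\phi$ if $|\hat\phi(v,u)|\ge1/B$. By Bessel's inequality, at most $B^2$ fragments are heavy for each proper interval and first allele, and at most $B^2$ are heavy on $[L]$. The *probes* of an individual are the fragments heavy for one of its tests. There are at most $2LNB^3$ of them, and they do not depend on the target.

Our oracle returns (3) with all terms that are not heavy deleted. The weights in (3) sum to 1, so its accuracy is $1/B$. The *null oracle* also deletes the last term. The *null run* is the run with the null oracle, with the algorithm's rules extended arbitrarily wherever they are undefined. It depends on $W$ but not on the key. A row $w$ is *found* if $([L],w)$ is a probe of an individual born in the null run within the allowed number of generations.

**Claim 1.** *The probability of producing an individual of performance at least $2/n$ is at most $\mathbb E[\text{number of rows found}]/N$.*

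*Proof:* If $\mathrm{Perf}(r_\alpha)\ge2/n\ge\gamma+1/B$, then (3) shows that $([L],w^*)$ is a probe of $\alpha$. The true run and the null run agree up to and including the first birth of an individual with this probe. So success implies that $w^*$ is found. Given $W$, the found rows are fixed and the key is uniform. ■

### B. A Pedigree Meets Few Rows

Fix a power of two $b$ with $20\beta\le b\le L$, and call the dyadic intervals of length $b$ *blocks*. A *word* is a fragment on a block. A fragment $(v,u)$ *contains* the word $(j,u|_j)$ for each block $j\subseteq v$. Each genuine word belongs to exactly one row.

**Claim 2.** *Let $2\le k\le N/2$. Fix at most $B^{2k}$ lists, each of at most $B^7$ fragments. With probability at least $1-1/N$ over $W$, no list contains $k$ distinct genuine words on the same block.*

*Proof:* Consider $k$ distinct words on one block. If two share an allele at some locus, they cannot both be genuine. Otherwise their first alleles specify $k$ rows. At each of the other $b-1$ loci, independently, these rows have the required alleles with probability $1/(N(N-1)\cdots(N-k+1))$. So all $k$ words are genuine with probability at most
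$$(N/2)^{-k(b-1)}\le N^{-kb/2}\le B^{-10k}.$$
A union bound over blocks, lists and choices of words gives $L\,B^{2k}B^{7k}B^{-10k}\le1/N$. ■

*Proof (of Theorem 3):* Take $b=L$ and $k=G+1$. The individuals born in the null run are determined by the last individual to reproduce, for which there are at most $B^k$ possibilities. For each possibility, list the probes of the at most $kB$ individuals born. The list has at most $2kLNB^4\le B^7$ entries. By Claim 2, at most $G$ rows are found, except with probability $1/N$. Now apply Claim 1. ■

For the rest of the section, assume the hypothesis of Theorem 2 and set
$$G=\lfloor N^{1/5}\rfloor,\qquad k=N^{1/4},\qquad q=N^{1/2},\qquad H=18\beta .$$
Let $b$ be the least power of two that is at least $20\beta$. Since $\log(Hb)\le\log(720\beta^2)\le12\beta$, we have
$$\frac{L}{b\,2^H}\ge H\,2^s. \tag{4}$$
Also $h\ge30$, so (1) gives $L\le N^{1/256}$. We consider only generations $0,\dots,G$.

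Unfold the ancestry of an individual into a tree, repeating ancestors where necessary. This *pedigree* has at most $2^s$ leaves. It therefore has at most $2^s-1$ sexual births and at most $2^s(G+1)\le k$ nodes.

The individual is determined by listing these nodes in preorder, each marked as the founder, an $i$th clonal child or an $i$th sexual child. These lists form a prefix-free code, so there are at most $(2B+1)^k\le B^{2k}$ potential individuals. Each pedigree has at most $2kLNB^3\le B^7$ probes.

Let $T(\alpha)$ be the set of genuine words contained in probes of $\alpha$ or of its ancestors. Call $W$ *good* if $T(\alpha)$ has fewer than $k$ words on each block, for every potential individual $\alpha$. By Claim 2, $W$ is good with probability at least $1-1/N$.

### C. Some Ancestor Holds Many Untested Pieces

A *pattern* is a tuple $S=(S_0,\dots,S_H)$ of disjoint dyadic intervals, each of length at least $b$. An individual $\alpha$ is an *$S$-witness* for a row $w$ if

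(i) $T(\alpha)$ contains every word of $w$ in $S_0\cup\dots\cup S_H$, and

(ii) no proper ancestor of $\alpha$ has a probe $(v,w|_v)$ such that $v$ strictly contains one of $S_0,\dots,S_H$.

**Claim 3.** *Every found row has, for some pattern $S$, an $S$-witness that is born in the null run.*

*Proof:* Let $\alpha^*$ be a born individual with the probe $([L],w)$. Divide $[L]$ into dyadic *segments* of $2^H$ blocks each. By (4) there are at least $H2^s$ segments. For each segment $V$, choose an individual $\alpha_V$ of earliest generation in the pedigree of $\alpha^*$ such that $T(\alpha_V)$ contains all words of $w$ in $V$. One exists because $\alpha^*$ has this property, and every member of the pedigree is born.

Suppose first that some $\alpha_V$ has at most one parent. Then there is a block $j\subseteq V$ such that no proper ancestor of $\alpha_V$ has a probe containing the word of $w$ on $j$. Let $S_0=j$. Let $S_1,\dots,S_H$ be the siblings of the $H$ dyadic intervals $v$ with $j\subseteq v\subsetneq V$. These intervals lie in $V$, which gives (i). Any dyadic interval that strictly contains one of them contains $j$, which gives (ii).

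Otherwise every $\alpha_V$ is a sexual child. The pedigree has at most $2^s-1$ of these, so one individual is $\alpha_V$ for at least $H+1$ segments. Take $H+1$ of those segments as the pattern. Condition (i) holds by the choice of $\alpha_V$. A probe violating (ii) would contain all words of $w$ in one of the segments, contradicting the choice of earliest generation. ■

### D. Reconnecting the Rows

Let $F_S$ be the set of rows that have an $S$-witness born in the null run.

**Claim 4.** *For each pattern $S$,*
$$\Pr\left[W\text{ is good and }|F_S|\ge4N^{3/4}\right]\le N^{1/4-k}.$$

*Proof:* For each $w\in F_S$, choose a born witness $\alpha_w$ as a function of $W$. Let $I$ be a uniformly random set of $q$ rows, and call the words of these rows *$I$-words*. A row $w$ is *isolated* if $w\in F_S\cap I$ and every $I$-word in $T(\alpha_w)$ belongs to $w$. Let $E$ be the event that at least $k$ rows are isolated. We bound its probability from both sides.

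*Lower bound.* Fix a good $W$ with $|F_S|\ge4N^{3/4}$. The words in $T(\alpha_w)$ belong to at most $Lk$ rows. So each $w\in F_S$ is isolated with probability at least
$$\frac qN\left(1-Lk\,\frac{q-1}{N-1}\right)\ge\frac q{2N}.$$
The expected number of isolated rows is thus at least $2k$. The number is never more than $q$, so
$$\Pr[E\mid W]\ge k/q=N^{-1/4}. \tag{5}$$

*Upper bound.* Cut each row of $I$ into its *pieces* on $S_1,\dots,S_H$ and a *remainder*, which includes $S_0$. Let $Z$ consist of the rows outside $I$, the set of $q$ remainders, and the set of $q$ pieces on each of $S_1,\dots,S_H$.

Given $Z$, the pair $(W,I)$ is specified by $H$ bijections $\sigma_1,\dots,\sigma_H$, where $\sigma_d$ assigns a piece on $S_d$ to each remainder. Every choice of bijections gives a different valid pair, and $(W,I)$ is uniform. So the bijections are independent and uniform given $Z$.

Each block lies within one $S_d$ or is disjoint from all of them. Hence $Z$ determines the genuine words, the $I$-words and all the sets $T(\alpha)$.

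Call a fragment $(v,u)$ *risky* if $v$ strictly contains one of $S_1,\dots,S_H$ and all the words it contains are $I$-words. For a fragment that is not risky, $Z$ determines whether it is genuine. There are two cases.

- If $v$ strictly contains none of $S_1,\dots,S_H$, it lies within one of them or within the remainder.
- Otherwise the fragment contains a word that is not an $I$-word. It is then genuine exactly when it agrees with a row outside $I$.

Call an individual *clean* if none of its proper ancestors has a risky probe. Cleanness is determined by $Z$. So are the null oracle's estimates for all proper ancestors of a clean individual.

Consider any signal sequence $\theta=(\theta_1,\dots,\theta_{t-1})$ with $1\le t\le G$. There are at most $B^k$ such sequences. Let $A(\theta)$ be the set of clean individuals, of generation at most $t$, all of whose proper ancestors pass their survival rules under these signals and the null oracle. We ignore the cap in this definition. The set $A(\theta)$ is determined by $Z$ and $\theta$, and does not depend on the bijections.

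For the signals of the null run itself, truncated before its last generation of births, $A(\theta)$ is exactly the set of clean individuals born. At most $B^2+B^3$ individuals are born in a generation, so for this sequence $|A(\theta)|\le B^4$.

Let $j_d$ be the first block of $S_d$. If $T(\alpha)$ has exactly one $I$-word on each of $j_0,\dots,j_H$, call this tuple of words the *guess* of $\alpha$. Guesses are determined by $Z$. A guess is *correct* if its words all belong to one row.

Suppose that $w$ is isolated. A risky probe of a proper ancestor of $\alpha_w$ would consist of $I$-words in $T(\alpha_w)$. These all belong to $w$, so the probe would violate (ii). Thus $\alpha_w$ is clean. By (i) and isolation, its guess consists of words of $w$ and is correct. Therefore $E$ implies that, for some $\theta$ with $|A(\theta)|\le B^4$, members of $A(\theta)$ make $k$ distinct correct guesses.

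Now fix $Z$ and $k$ distinct guesses. If two of them share a word, they cannot both be correct. Otherwise their correctness prescribes $k$ values of each bijection, which has probability
$$\big(q(q-1)\cdots(q-k+1)\big)^{-H}\le N^{-kH/3}=B^{-6k}.$$
A union bound over $\theta$ and over the choice of guesses gives
$$\Pr[E]\le B^k\,B^{4k}\,B^{-6k}\le N^{-k}.$$
Together with (5), this proves the claim. ■

*Proof (of Theorem 2):* By (1), the number of patterns is at most
$$(2L)^{H+1}\le2^{(h+1)^2}\le N^{1/8}.$$
By Claims 2 and 4, except with probability $1/N+N^{3/8-k}\le2/N$, every $F_S$ has fewer than $4N^{3/4}$ rows. By Claim 3, fewer than $4N^{7/8}$ rows are then found. Claim 1 bounds the success probability by $4N^{-1/8}+2/N\le5N^{-1/8}$. ■

*Proof (of Theorem 1):* Let $N$ be the least power of 16 that is at least $n^{\max(5c,32)}$. Then (1) holds and $N^{1/5}\ge n^c$. Take $C=C(N,h)$. Part 1 is Proposition 1, since $h+\log N+2=O(\log(1/\epsilon))$ when $\epsilon<1/n$.

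An algorithm with polynomial resources is $N^\beta$-bounded for some constant $\beta$. If its sexual depth is $h-\omega(1)$, Theorem 2 applies for large $n$. Part 2 follows by averaging over the target. ■

## V. Removing Recombination

Theorem 2 shows that sexual depth $h-d$ requires resources greater than $N^{\lfloor d/30\rfloor}$ when $d\ge30$, unless more than $N^{1/5}$ generations are used. Theorem 3 shows that a single lineage needs resources $N^{\Omega(2^h)}$ or $\Omega(N)$ generations. We now show that both exponents have the right order, by simulations that work for every class.

**Theorem 4.** *Suppose a $p$-bounded algorithm with recombination evolves a class within $g$ generations, where $g\le p$ and $1/\epsilon\le p$.*

1) *For each $0\le d\le g$, there is a $p^{O(d+1)}$-bounded local algorithm of sexual depth at most $g-d$ that reaches performance $1-\epsilon$ within $2^{d+1}+g-d$ generations, with probability at least $1-2\epsilon$.*
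2) *There is a $p^{O(2^g)}$-bounded single-lineage algorithm that reaches performance $1-2\epsilon$ in one generation, with probability at least $1-2\epsilon$. It selects the mutant with the best estimate.*

*Proof:* Use the tape, names and slots of Lemma 1. For a fixed tape and oracle, these determine named populations $P_0,\dots,P_g$. With probability at least $1-2\epsilon$, the steps up to some $P_t$ proceed as in that lemma and $P_t$ has a member of performance at least $1-\epsilon$. We assume this event.

For part 1, an asexual individual stores a stack of named representations and behaves like the top one. The founder's stack is empty. There are two operations, each taking one generation.

- **Push.** Each individual has one child for each member of $P_0$, with that member added to the stack. All the children survive.
- **Merge$(t)$.** Each individual treats the top two entries of its stack as a pair of parents in step $t$ of Lemma 1. For each potential child of that pair, it has a clonal child in which the two entries are replaced by that child. The tests, the survival rule and the signal are those of step $t$.

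Let Make$(0)$ be Push. Let Make$(t)$ consist of Make$(t-1)$, Make$(t-1)$ and Merge$(t)$, in that order. Then Make$(d)$ takes $2^{d+1}-1$ generations and uses stacks of at most $d+1$ entries.

We claim that Make$(t)$ transforms a set $Y$ of surviving stacks into $Y\times P_t$. This is clear for $t=0$. For $t>0$, induction shows that the survivors before the merge are $Y\times P_{t-1}\times P_{t-1}$. Every ordered pair from $P_{t-1}$ is on top of some stack, so the estimates obtained determine the signal for step $t$. With that signal, each member of $Y$ is extended exactly once by each member of $P_t$. This proves the claim.

Run Make$(d)$ from the founder. There are never more than $M^{d+1}$ survivors, and all other resources are $p^{O(1)}$. For each $t\le d$, the survivors after the first Make$(t)$ are exactly $P_t$. After Make$(d)$, perform the remaining $g-d$ steps sexually, as in Lemma 1.

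For part 2, let $a_t$ be the number of potential members of $P_t$ once the tape is fixed. Then $a_0\le p$ and $a_t\le Jp\,a_{t-1}^2$, so $a_0+\dots+a_g\le p^{O(2^g)}$. These representations do not depend on the target. Let the founder have all of them as mutants, and select the one with the best estimate. With accuracy $\epsilon/2$, its performance is at least $1-2\epsilon$. ■

## VI. Discussion and Future Work

Under local selection, the exchange rate of $g$ sexual generations for about $2^g$ asexual ones is valid if the asexual population may have size $p^{O(g)}$. With polynomial resources it fails as badly as it can. The sexual algorithm that shows this is simple when $\epsilon\ge1/n$: it mutates only in its first generation, and afterwards concatenates adjacent fragments. Until the last step, all its survivors are equally fit, and selection only removes combinations that do not match.

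Some restriction on selection is necessary for the lower bound. Suppose a breeder could choose survivors using everything observed in the population. Knowing the genuine fragments of length $\ell$, the breeder could steer polynomially many lineages, one allele per generation, to spell out all concatenations of sibling fragments. This would find the key in $O(2^h)$ generations. Definition 1 prevents it by limiting the public signal to $\log B$ bits per generation. Our asexual lower bound does not cover selection through direct encounters between individuals, or the evaluation of a whole generation on a shared sample.

The class $C(N,h)$ was built for the separation. It would be interesting to know whether a familiar class has a super-exponential gap, or whether the gap survives when crossover points are chosen blindly. Finally, we have not optimized the bound of $N^{1/5}$ generations for populations. The bound for one lineage is linear in $N$, and we do not know whether a polynomial-size asexual population can do substantially better than that.
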